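# Performance of symmetric second-order line search through Euclid's algorithm

Claude

*Autonomous unpublished manuscript*

Pronzato, Wynn and Zhigljavsky expressed the length of the uncertainty interval of a symmetric line search, after any number of iterations, through the continued fraction of the first test point. Their proof renormalizes the interval and relates the Farey map to the Gauss map. This note gives a short proof of the same formula without these steps. The retained test point cuts the interval into two pieces, and an iteration subtracts the shorter length from the longer. The search thus performs Euclid's algorithm, and the formula is division with remainder. The proof covers every objective function and every interior starting point, with the usual convention that coincident test points halve the interval.

*Keywords*: continued fraction; Euclidean algorithm; Fibonacci; Golden Section; line search.

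## 1. Introduction

This note concerns line-search algorithms in which each new test point is the mirror image of the retained one. The Fibonacci and Golden-Section methods are of this kind (Kiefer, 1953). The main result of Pronzato *et al.* (2001, Theorem 1) gives the exact length of the uncertainty interval for all such algorithms, at every iteration.

Theirs is the only earlier proof known to me. It rescales each interval to $[0,1]$ and reduces to a monotone objective, for which the rescaled test point follows the Farey map. Two auxiliary maps then link the Farey map to the Gauss map and identify the visits of the orbit to $[\frac12,1]$. Finally, the reduction rates between visits are computed by induction, as rational functions, and multiplied together.

All these steps can be dropped by following two lengths, without rescaling them and without recording which lies on the left. What remains is one geometric observation, equation (1), and an induction of a few lines. Left and right deletions are treated together, as are starting points on either side of the midpoint. No outside result is used in the proof of the theorem.

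The ingredients are classical. Additive relations between successive lengths are the standard tool for the Fibonacci method; see Oliver & Wilde (1964) and Avriel & Wilde (1966) for its symmetric form. Repeated subtraction goes back to Euclid (*Elements*, VII.1–2 and X.2–3), and it is well known that its rescaled version is the Farey map (Romik, 2008, Section 3.2; Arnoux & Labbé, 2018, Section 2). The contribution here is only the shorter proof obtained by reading the subtraction directly off the search interval.

Section 2 defines the algorithm and Section 3 identifies it with Euclid's. Section 4 proves the theorem and then draws some consequences for finite-sample and asymptotic performance.

## 2. Symmetric second-order line search

Let $f$ be a function to be minimized on $[A_1,B_1]$, and choose a first test point $E_1\in(A_1,B_1)$. Iteration $n$ starts from an interval $[A_n,B_n]$, of length $L_n$, and a point $E_n$ in it. A *symmetric algorithm* adds the test point $E_n'=A_n+B_n-E_n$. With $U_n=\min(E_n,E_n')$ and $V_n=\max(E_n,E_n')$, the update is

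$$
\begin{cases}
\text{(R):}\quad [A_{n+1},B_{n+1}]=[A_n,V_n],\quad E_{n+1}=U_n & \text{if } f(U_n)<f(V_n),\\
\text{(L):}\quad [A_{n+1},B_{n+1}]=[U_n,B_n],\quad E_{n+1}=V_n & \text{if } f(U_n)\geqslant f(V_n).
\end{cases}
$$

The relative position of the first test point is

$$e_1=\frac{E_1-A_1}{L_1}\in(0,1).$$

As in Pronzato *et al.* (2001), the interval is halved when $U_n=V_n$, which idealizes a comparison at two very close points. The retained point is then an endpoint, so later iterations remove nothing. In applications $f$ is unimodal, but the results below hold for any sequence of (R) and (L) steps.

## 3. Relation with Euclid's algorithm

For $n\geqslant1$, let

$$P_n=\{E_n-A_n,\ B_n-E_n\}$$

be the *unordered* pair of lengths into which $E_n$ cuts the interval. The two entries may be equal, and one may be zero. Also put $P_0=\{L_1,\ e_1L_1\}$. Then, for every $n\geqslant0$,

$$
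P_n=\{x,y\}\ \text{ with }\ x\geqslant y
\quad\Longrightarrow\quad
L_{n+1}=x\ \text{ and }\ P_{n+1}=\{x-y,\ y\}.
\tag{1}
$$

For $n=0$ this is the definition of $e_1$. For $n\geqslant1$, symmetry shows that the test points cut the interval into three pieces, of lengths $y$, $x-y$ and $y$:

$$
A_n\ \overset{y}{\longleftrightarrow}\ U_n\ \overset{x-y}{\longleftrightarrow}\ V_n\ \overset{y}{\longleftrightarrow}\ B_n .
$$

Each of (R) and (L) removes an outer piece and takes for $E_{n+1}$ the point separating the other two. This proves (1).

## 4. Relation with continued fractions

### 4.1 *Partial quotients*

Set $\epsilon_0=1$ and $\epsilon_1=e_1$. For $j\geqslant1$, as long as $\epsilon_j>0$, split $1/\epsilon_j$ into its integer and fractional parts:

$$
\frac1{\epsilon_j}=a_j+\epsilon_{j+1},\qquad a_j\in\{1,2,\dots\},\quad 0\leqslant\epsilon_{j+1}<1.
\tag{2}
$$

This defines the continued fraction $e_1=[a_1,a_2,\dots]$. For rational $e_1$ the process ends with some $\epsilon_{m+1}=0$, and we then put $a_{m+1}=\infty$.

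### 4.2 *Length of the uncertainty interval*

THEOREM 1 (Pronzato *et al.*, 2001) Let a symmetric algorithm start from any $e_1=[a_1,a_2,\dots]\in(0,1)$, and put $n_0=0$ and $n_j=a_1+\dots+a_j$. Whenever $j\geqslant0$ and $n_j\leqslant N<n_{j+1}$,

$$
L_{N+1}=L_1\,\epsilon_0\cdots\epsilon_j\,\bigl[1-(N-n_j)\,\epsilon_{j+1}\bigr].
\tag{3}
$$

*Proof.* Put $d_j=L_1\epsilon_0\cdots\epsilon_j$. We argue by induction on $j$, with the hypothesis $P_{n_j}=\{d_j,d_{j+1}\}$. For $j=0$ this is the definition of $P_0$.

If $d_{j+1}>0$, multiplying (2) at index $j+1$ by $d_{j+1}$ gives

$$
d_j=a_{j+1}d_{j+1}+d_{j+2}.
\tag{4}
$$

Hence $d_j-kd_{j+1}\geqslant d_{j+1}$ for $0\leqslant k<a_{j+1}$, an inequality that also holds trivially if $d_{j+1}=0$. Applying (1) for these values of $k$ in turn yields

$$
L_{n_j+k+1}=d_j-kd_{j+1},\qquad P_{n_j+k+1}=\{d_j-(k+1)d_{j+1},\ d_{j+1}\}.
$$

The first equality is (3) with $N=n_j+k$. If $a_{j+1}=\infty$, all remaining $N$ are covered. Otherwise, by (4), the second equality at $k=a_{j+1}-1$ reads $P_{n_{j+1}}=\{d_{j+2},d_{j+1}\}$, which is the hypothesis for $j+1$. □

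Table 1 illustrates the proof with the divisions $16=2\times7+2$, $7=3\times2+1$ and $2=2\times1$.

TABLE 1 *The search for $L_1=16$ and $e_1=7/16=[2,3,2]$, with the indices $n_j$ in bold*

| $N$ | **0** | 1 | **2** | 3 | 4 | **5** | 6 | **7** |
|---|---|---|---|---|---|---|---|---|
| $P_N$ | 16, 7 | 9, 7 | 7, 2 | 5, 2 | 3, 2 | 2, 1 | 1, 1 | 1, 0 |
| $L_{N+1}$ | 16 | 9 | 7 | 5 | 3 | 2 | 1 | 1 |

A rational $e_1$ has a second expansion, ending in 1. The proof never uses the bound $\epsilon_{j+1}<1$ in (2), so it applies to that expansion too, with $\epsilon_j$ read as the tail $[a_j,a_{j+1},\dots]$.

Corollaries 1 and 2 of Pronzato *et al.* (2001) now become familiar facts about Euclid's algorithm. The first says that it computes the greatest common divisor.

COROLLARY 1 If $e_1=p/q=[a_1,\dots,a_m]$ in lowest terms, then $L_N=L_1/q$ for all $N\geqslant n_m$.

*Proof.* Choose the unit of length so that $L_1=q$. Then $P_0=\{q,p\}$, and by (1) every $P_N$ is a pair of coprime integers. For $N\geqslant n_m$, the proof of Theorem 1 gives $P_N=\{d_m,0\}$, so $d_m=1$. The length $L_N$ is the sum of the entries of $P_N$, and so equals 1. □

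The second follows from the argument of Lamé (1844) for the worst case of Euclid's algorithm. Write $F_1=F_2=1$ and $F_{n+2}=F_{n+1}+F_n$.

COROLLARY 2 For fixed $N\geqslant2$, the least value of $L_N/L_1$ among symmetric algorithms is $1/F_{N+1}$. It is attained at $e_1=F_N/F_{N+1}$ and at $e_1=F_{N-1}/F_{N+1}$.

*Proof.* In (1), $y$ is an entry of $P_{n+1}$, whose larger entry is $L_{n+2}$. Thus $L_n=x+y\leqslant L_{n+1}+L_{n+2}$ for $n\geqslant1$. Since $L_{N+1}\leqslant L_N$, induction gives $L_{N-k}\leqslant F_{k+2}L_N$ for $k=-1,0,\dots,N-1$. In particular, $L_1\leqslant F_{N+1}L_N$.

With $L_1=F_{N+1}$, both stated starting points give $P_1=\{F_N,F_{N-1}\}$. By (1), $P_{N-1}=\{F_2,F_1\}$ and $L_N=1$. □

### 4.3 *Asymptotic rate*

Take $L_1=1$ and let

$$R(e_1)=\limsup_{N\to\infty}L_{N+1}^{1/N}\leqslant1.$$

Convergence is called *exponential* when $R(e_1)<1$. Pronzato *et al.* (2001, Corollary 3) show that this holds for irrationals with bounded partial quotients, and that it fails for rationals and for almost every $e_1$. The following criterion contains all three statements.

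Only its last assertion needs an outside result, the Borel–Bernstein theorem (Khinchin, 1964, Theorem 30): if $\psi(j)>0$ and $\sum_j1/\psi(j)=\infty$, then for Lebesgue-almost every $e_1$ one has $a_j\geqslant\psi(j)$ for infinitely many $j$.

COROLLARY 3 A symmetric algorithm converges exponentially if and only if $e_1$ is irrational and the means $\mu_j=(a_1+\dots+a_j)/j$ are bounded. In particular, $R(e_1)=1$ for almost every $e_1\in(0,1)$.

*Proof.* For rational $e_1$, Corollary 1 gives $R(e_1)=1$. Let $e_1$ be irrational.

Suppose that $\mu_j\leqslant M$ for all $j$. The sequence $(d_j)$ decreases from $d_0=1$, so (4) gives $d_j\geqslant2d_{j+2}$, and hence $d_j\leqslant2^{-(j-1)/2}$. If $n_j\leqslant N<n_{j+1}$, then $j+1>N/M$, and (3) gives

$$L_{N+1}\leqslant d_j\leqslant2^{\,1-N/(2M)}.$$

Thus $R(e_1)\leqslant2^{-1/(2M)}<1$.

Suppose instead that $(\mu_j)$ is unbounded. By (3), (2) and the inequality of arithmetic and geometric means,

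$$\frac1{L_{n_j+1}}=\prod_{i=1}^j\frac1{\epsilon_i}\leqslant\prod_{i=1}^j(1+a_i)\leqslant(1+\mu_j)^j .$$

Therefore $L_{n_j+1}^{1/n_j}\geqslant(1+\mu_j)^{-1/\mu_j}$. The right-hand side tends to 1 along any subsequence on which $\mu_j\to\infty$, so $R(e_1)=1$.

Finally, take $\psi(j)=j\log(j+1)$ in the Borel–Bernstein theorem. For almost every $e_1$ we get $\mu_j\geqslant a_j/j\geqslant\log(j+1)$ infinitely often, so $(\mu_j)$ is unbounded. □
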